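\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\mm}{\mathbf{m}}

\title{On the test functions needed for a reverse-martingale characterization of exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Bladt and Shaiderman, a sequence in a standard Borel space is exchangeable if its empirical distributions form a reverse martingale, a condition involving all bounded test functions. We show that for infinite sequences any single bounded injective test function suffices, provided that the averages are restarted at every time, conditionally on the past. More generally, when the first $r_k$ powers of such a function are tested after time $k$, we find all sequences $(r_k)$ that always force exchangeability. We also prove that a discrete-time harness whose $n$th increment is bounded by a constant $c_n=o(\sqrt n)$ has exchangeable increments, and that this rate is sharp.
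\end{abstract}

\section{Introduction}

Exchangeability expresses the idea that the order in which observations arrive carries no information. For infinite sequences, de Finetti's theorem identifies this symmetry with being a mixture of independent and identically distributed (iid) sequences. The symmetry also gives rise to many martingales, and one may ask how many of them are needed to recover it. We refer to \cite{Aldous,Kal05} for background.

Throughout, $\xi=(\xi_n)_{n\in I}$ is a random sequence of length $2\le N\le\infty$ in a standard Borel space $S$, so that $I=\{1,\dots,N\}$ or $I=\N=\{1,2,\dots\}$. It is \emph{exchangeable} if its law is unchanged by every permutation of finitely many indices. We write $\Sym_n$ for the symmetric group. For $0\le k<n$ we put $(k,n]=\{k+1,\dots,n\}$ and
\[
\eta_{k,n}=\frac1{n-k}\sum_{\ell\in(k,n]}\delta_{\xi_\ell},
\qquad
\eta_{k,n}f=\frac1{n-k}\sum_{\ell\in(k,n]}f(\xi_\ell).
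\]
Thus $\eta_n:=\eta_{0,n}$ is the usual empirical distribution. Our starting point is the following result. It was stated by Kallenberg \cite[Theorem 2.4]{Kal05} and first completely proved by Bladt and Shaiderman \cite{BS}.

\begin{theorem}[Bladt and Shaiderman]\label{thm:BS}
The sequence $\xi$ is exchangeable if and only if
$E(\eta_nf\mid\eta_{n+1},\eta_{n+2},\dots)=\eta_{n+1}f$
for all $1\le n<N$ and all bounded measurable $f:S\to\R$.
\end{theorem}

This criterion uses every test function, and it conditions on whole empirical distributions. The most familiar reverse martingale attached to an integrable exchangeable sequence, its sequence of sample means, involves far less. To compare such conditions, we let the class of test functions vary, and we allow the averaging to start at any time. For a class $V$ of measurable functions such that $f(\xi_n)$ is integrable for all $f\in V$ and $n\in I$, let
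\[
\T^V_{k,n}=\sigma\big(\xi_1,\dots,\xi_k;\ \eta_{k,m}f,\ m\ge n,\ f\in V\big).
\]

\begin{definition}[Restarted reverse martingale]
For $0\le k<N$, the sequence $\xi$ has \emph{property $R_k(V)$} if
\[
E\big(\eta_{k,n}f\mid\T^V_{k,n+1}\big)=\eta_{k,n+1}f,\qquad f\in V,\quad k<n<N.
\]
\end{definition}

Since $f(\xi_{n+1})=(n+1-k)\eta_{k,n+1}f-(n-k)\eta_{k,n}f$, this property is equivalent to
\begin{equation}\label{eq:R}
E\big(f(\xi_n)\mid\T^V_{k,n}\big)=\eta_{k,n}f,\qquad f\in V,\quad n\in I,\quad n>k.
\end{equation}
By the tower property it passes to subclasses of $V$. For a given pair $k<n$, the identity in \eqref{eq:R} holds whenever the law of $\xi$ is invariant under permutations of $(k,n]$, because these permutations fix the variables that generate $\T^V_{k,n}$. In particular, exchangeable sequences have all the properties $R_k(V)$.

Suppose that we may use $r_k\in\{0,1,\dots,\infty\}$ test functions after time $k$. We call $r=(r_k)_{0\le k<N}$ a \emph{profile} and attach to it the intervals
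\[
J_k=\{n\in I:\ k<n\le k+r_k\}.
\]
For $N=\infty$, the profile is \emph{admissible} if every index lies in some $J_k$. For $N<\infty$, it is \emph{admissible} if every pair $\{n,n+1\}\subset I$ lies in some $J_k$. The main result of this paper is the following.

\begin{theorem}\label{thm:main}
Let $2\le N\le\infty$ and let $r$ be a profile.
\begin{enumerate}
\item[(i)] Suppose that $r$ is admissible. Let $\varphi:S\to\R$ be any bounded, measurable, injective function, and put $V_k=\{\varphi^i:i\in\N,\ i\le r_k\}$. Then $\xi$ is exchangeable if and only if it has property $R_k(V_k)$ for every $k$.
\item[(ii)] Suppose that $r$ is not admissible. For each $k$, let $V_k$ be any class of at most $r_k$ functions in $C^\infty[0,1]$. Then some non-exchangeable sequence of length $N$ in $[0,1]$ has property $R_k(V_k)$ for every $k$.
\end{enumerate}
\end{theorem}

Every standard Borel space carries such a function $\varphi$, so the profile $(\infty,0,0,\dots)$ recovers Theorem \ref{thm:BS}. At the opposite extreme, $(1,1,1,\dots)$ is admissible for $N=\infty$. Hence one test function suffices, at the price of restarting the averages. For example, \emph{a uniformly bounded infinite real sequence $(X_n)$ is exchangeable if and only if}
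\begin{equation}\label{eq:H}
E\big(X_n-X_{n+1}\mid X_n+X_{n+1},\ (X_\ell)_{\ell\ne n,n+1}\big)=0,\qquad n\ge1.
\end{equation}
This has no counterpart for finite sequences. A pair that equals $(3,0)$ with probability $1/4$ and $(1,2)$ with probability $3/4$ satisfies the identity in \eqref{eq:H} and is not exchangeable. The proof of Theorem \ref{thm:BS} in \cite{BS} reduces to finite sequences, so a different argument is required. Ours is based on mixed moments.

The argument also applies to unbounded variables. Under \eqref{eq:H}, deterministic bounds $|X_n|\le c_n$ with $c_n>0$ force exchangeability exactly when $\liminf c_n/\sqrt n=0$ (Theorem \ref{thm:harness}). For a stationary sequence whose marginal law is determined by its moments, no restarting is needed, and the first martingale identity for the sample means already implies exchangeability (Theorem \ref{thm:stat}).

Section \ref{sec:one} treats the case of one test function and then stationary sequences. Section \ref{sec:general} proves Theorem \ref{thm:main}, combining that case with an argument on symmetric polynomials for part (i), and using a dimension count for part (ii). Section \ref{sec:context} relates the results to other martingale criteria and to the theory of harnesses. Appendix \ref{app} contains two examples concerning the hypotheses of Section \ref{sec:one}.

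\section{One Test Function and Stationary Sequences}\label{sec:one}

\subsection{The Case of One Test Function}

In this section $X=(X_n)_{n\ge1}$ is an infinite real sequence, with partial sums $Y_0=0$ and $Y_n=X_1+\dots+X_n$. Condition \eqref{eq:H} says that
\[
E(Y_n\mid Y_\ell,\ \ell\ne n)=\tfrac12(Y_{n-1}+Y_{n+1}),\qquad n\ge1,
\]
that is, $Y$ is a \emph{harness} in the sense of Hammersley \cite{Ham}. It is equivalent to requiring $R_k(V)$ for all $k$, where $V$ consists of the identity function. Indeed, \eqref{eq:H} is the case $n=k+2$ of \eqref{eq:R}. Conversely, \eqref{eq:H} and the tower property show that $E(X_\ell\mid\T^V_{k,n})$ is the same for all $\ell\in(k,n]$.

A law is called \emph{determinate} if all its moments are finite and no other law has the same moments. This holds for the law of $X_1$ if $Ee^{\delta|X_1|}<\infty$ for some $\delta>0$. We shall use the growth condition
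\begin{equation}\label{eq:G}
\liminf_{n\to\infty}\ n^{-1}EX_n^{2m}=0\qquad\text{for every }m\in\N.
\end{equation}

\begin{theorem}\label{thm:harness}
\begin{enumerate}
\item[(i)] Suppose that every $X_n$ has moments of all orders and that the law of $X_1$ is determinate. Then $X$ is exchangeable if and only if \eqref{eq:H} and \eqref{eq:G} hold.
\item[(ii)] Let $c_1,c_2,\dots$ be positive numbers. Every sequence satisfying \eqref{eq:H} and $|X_n|\le c_n$ for all $n$ is exchangeable if and only if $\liminf_n c_n/\sqrt n=0$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas, in which all moments are assumed finite. For $\mm=(m_1,\dots,m_q)\in\N^q$, put $|\mm|=m_1+\dots+m_q$ and
\[
M_\mm(n_1,\dots,n_q)=E\big(X_{n_1}^{m_1}\cdots X_{n_q}^{m_q}\big),\qquad 1\le n_1<\dots<n_q.
\]
We say that $X$ has \emph{symmetric moments} if $M_\mm(n_1,\dots,n_q)$ depends neither on the indices nor on the order of the entries of $\mm$. We shall use the expansion
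\begin{equation}\label{eq:binom}
(x-y)(x+y)^{m-1}=x^m-y^m+\sum_{s=1}^{m-1}b_{m,s}\,x^sy^{m-s},
\end{equation}
where $b_{m,s}=\binom{m-1}{s-1}-\binom{m-1}{s}=-b_{m,m-s}$.

\begin{lemma}\label{lem:poly}
Under \eqref{eq:H}, each $M_\mm$ agrees on its domain with a polynomial in $n_1,\dots,n_q$.
\end{lemma}

\begin{proof}
Fix $\ell\le q$ and suppose that $n_\ell+1<n_{\ell+1}$, with the convention $n_{q+1}=\infty$. By \eqref{eq:H},
\[
E\Big((X_{n_\ell}-X_{n_\ell+1})(X_{n_\ell}+X_{n_\ell+1})^{m_\ell-1}\prod_{j\ne\ell}X_{n_j}^{m_j}\Big)=0.
\]
Let $\mm[\ell,s]\in\N^{q+1}$ be obtained from $\mm$ by replacing $m_\ell$ with the two entries $s,m_\ell-s$. Then \eqref{eq:binom} gives
\begin{equation}\label{eq:diff}
M_\mm(\dots,n_\ell+1,\dots)-M_\mm(\dots,n_\ell,\dots)
=\sum_{s=1}^{m_\ell-1}b_{m_\ell,s}\,M_{\mm[\ell,s]}(\dots,n_\ell,n_\ell+1,\dots).
\end{equation}
We use induction on $|\mm|-q$. The right side of \eqref{eq:diff} is a polynomial $Q_\ell(n_1,\dots,n_q)$: the sum is empty if $|\mm|=q$, and otherwise the induction hypothesis applies to each term. Starting from $(1,\dots,q)$, move the last index to $n_q$ by unit steps, then the previous one to $n_{q-1}$, and so on. This yields
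\[
M_\mm(n_1,\dots,n_q)=M_\mm(1,\dots,q)+\sum_{\ell=1}^q\ \sum_{t=\ell}^{n_\ell-1}Q_\ell(1,\dots,\ell-1,t,n_{\ell+1},\dots,n_q).
\]
For each $a\ge0$, the sum $\sum_{t=\ell}^{n-1}t^a$ is a polynomial in $n\ge\ell$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sym}
If \eqref{eq:H} and \eqref{eq:G} hold, then $X$ has symmetric moments.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:poly}, $EX_n^{2m}$ is a polynomial in $n$ that is nonnegative on $\N$. By \eqref{eq:G} it is constant. H\"older's inequality now shows that each $M_\mm$ is bounded. In the variables $n_1,n_2-n_1,\dots,n_q-n_{q-1}$ it is a bounded polynomial on $\N^q$. It is therefore a constant, which we again denote by $M_\mm$.

To see that the order of the exponents is irrelevant, we use the classical $L^2$ argument behind the theorems of de Finetti and Ryll-Nardzewski \cite{RN}. For $L\in\N$ let
\[
A_{m,\ell}=\frac1L\sum_{(\ell-1)L<n\le\ell L}X_n^m.
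\]
For fixed $m$, these variables are bounded in every $L^p$ with $p<\infty$, uniformly in $\ell$ and $L$. For $\ell\ge2$, expanding the square gives
\[
E(A_{m,\ell}-A_{m,1})^2=\frac2L\big(M_{(2m)}-M_{(m,m)}\big).
\]
Replacing one factor at a time and using H\"older's inequality, we obtain
\[
M_\mm=E\prod_{\ell=1}^qA_{m_\ell,\ell}=E\prod_{\ell=1}^qA_{m_\ell,1}+O(L^{-1/2}).
\]
The last expectation is symmetric in $m_1,\dots,m_q$. Let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:det}
If $X$ has symmetric moments and the law of $X_1$ is determinate, then $X$ is exchangeable.
\end{lemma}

\begin{proof}
Each $X_n$ has the moments, and hence the law, of $X_1$. By a theorem of Petersen \cite{Pet}, a probability measure on $\R^n$ whose one-dimensional marginals are determinate is itself determinate. (For bounded variables the Weierstrass theorem is enough.) Every permutation of $(X_1,\dots,X_n)$ has the same mixed moments, and so the same law.
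\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harness}]
In (i), necessity is clear, and sufficiency follows from Lemmas \ref{lem:sym} and \ref{lem:det}.

For (ii), suppose that $\liminf c_n/\sqrt n=0$. We show by induction on $m\ge0$ that $EX_n^{2m}$ does not depend on $n$. If this holds for $m$, then
\[
EX_n^{2m+2}\le c_n^2\,EX_n^{2m}=c_n^2\,EX_1^{2m}.
\]
The left side is a polynomial in $n$ by Lemma \ref{lem:poly}, and it is $o(n)$ along a subsequence, so it is constant. Thus \eqref{eq:G} holds, and (i) applies because $X_1$ is bounded.

If instead $\liminf c_n/\sqrt n>0$, then $\inf_n c_n/\sqrt n>0$, and a small multiple of the sequence in Example \ref{ex:root} is a counterexample.
\end{proof}

\subsection{Stationary Sequences}

For stationary sequences, one can also dispense with conditioning on the past.

\begin{theorem}\label{thm:stat}
Let $X$ be an infinite stationary real sequence such that the law of $X_1$ is determinate. The following are equivalent:
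\begin{enumerate}
\item[(a)] $X$ is exchangeable;
\item[(b)] the sample means $Y_n/n$ form a reverse martingale in their own filtration;
\item[(c)] $E(Y_1\mid Y_2,Y_3,\dots)=Y_2/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (c)$\Rightarrow$(a) needs proof. Let $\F_n=\sigma(X_n,X_{n+1},\dots)$. By (c) and stationarity,
\begin{equation}\label{eq:stat}
E\big((X_n-X_{n+1})(X_n+X_{n+1})^{m-1}\mid\F_{n+2}\big)=0,\qquad m,n\ge1.
\end{equation}
We show by induction on $m$ that the variables $U_{m,n}=E(X_n^m\mid\F_{n+1})$, $n\ge1$, are almost surely equal. Their common value $\mu_m$ then has an $\F_n$-measurable version for every $n$.

Assume this for all orders below $m$. For $0<s<m$, conditioning first on $\F_{n+1}$ gives
\[
E(X_n^sX_{n+1}^{m-s}\mid\F_{n+2})=\mu_s\mu_{m-s}.
\]
Expand \eqref{eq:stat} by \eqref{eq:binom}. Since $b_{m,s}=-b_{m,m-s}$, the mixed terms cancel, leaving
\[
E(U_{m,n}\mid\F_{n+2})=U_{m,n+1}.
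\]
Thus $U_{m,n+1}$ is an orthogonal projection of $U_{m,n}$. By stationarity the two have the same $L^2$ norm, so they coincide. This completes the induction.

With $\mu_0=1$, successive conditioning now gives $E(X_1^{m_1}\cdots X_n^{m_n})=E(\mu_{m_1}\cdots\mu_{m_n})$ for all $m_1,\dots,m_n\ge0$. So $X$ has symmetric moments, and Lemma \ref{lem:det} applies.
\end{proof}

In Theorems \ref{thm:harness}(i) and \ref{thm:stat}, determinacy is guaranteed by $E\exp|X_1|<\infty$. Example \ref{ex:tail} shows that it cannot be replaced by the assumption that $E\exp(|X_1|^\alpha)<\infty$ for all $0<\alpha<1$.

\section{General Case}\label{sec:general}

For a real sequence, write $R_k(r)$ for property $R_k(V)$ with $V=\{x\mapsto x^i:i\in\N,\ i\le r\}$, and write $\T^r_{k,n}$ for the corresponding $\sigma$-field. If $r\ge1$, then
\begin{equation}\label{eq:field}
\T^r_{k,n}=\sigma\Big(X_\ell,\ \ell\notin(k,n];\ \ \sum_{\ell\in(k,n]}X_\ell^i,\ i\le r\Big).
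\end{equation}
The infinite case of Theorem \ref{thm:main}(i) will follow from the next proposition, which allows unbounded variables.

\begin{proposition}\label{prop:general}
Let $X$ be an infinite real sequence with moments of all orders, such that the law of $X_1$ is determinate. Suppose that $R_k(r_k)$ holds for all $k$, where $r$ is admissible. Suppose further that either infinitely many pairs $\{n,n+1\}$ are each contained in some $J_k$, or \eqref{eq:G} holds. Then $X$ is exchangeable.
\end{proposition}

We need two lemmas. The first is a conditional form of Theorem \ref{thm:BS}. Its proof is the sampling-without-replacement argument of \cite{BS}, with an interpolation step added.

\begin{lemma}\label{lem:block}
If a finite or infinite real sequence has property $R_k(r_k)$ and $n\in J_k$, then its law is invariant under permutations of $(k,n]$.
\end{lemma}

\begin{proof}
Write $\T_m=\T^{r_k}_{k,m}$, and let $k<m\le n$. By Newton's identities, the first $m-k\le r_k$ power sums of $X_{k+1},\dots,X_m$ determine $\eta_{k,m}$. So by \eqref{eq:field}, $\T_m$ is generated by $\eta_{k,m}$ and the variables outside $(k,m]$. In particular, $\T_m=\T_n\vee\sigma(X_{m+1},\dots,X_n)$.

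The conditional law of $X_m$ given $\T_m$ is almost surely carried by the atoms of $\eta_{k,m}$, of which there are at most $m-k$. By \eqref{eq:R}, its moments of orders $0,\dots,m-k-1$ are those of $\eta_{k,m}$. A Vandermonde matrix with distinct nodes is invertible, so this conditional law equals $\eta_{k,m}$. Hence, given $\T_n$, the variables $X_n,X_{n-1},\dots,X_{k+1}$ are successive draws without replacement from the urn $(n-k)\eta_{k,n}$. Their conditional law is therefore symmetric.
\end{proof}

The second lemma will carry this symmetry one step beyond the end of $J_k$. For a polynomial $Q\in\R[x_1,\dots,x_d]$, let $\overline Q$ be its average over all permutations of the variables. Let $p_i$ and $e_i$ be the power sums and the elementary symmetric polynomials in all $d$ variables, and put
\[
\mathcal A=\R[p_1,\dots,p_{d-1}]=\R[e_1,\dots,e_{d-1}].
\]

\begin{lemma}\label{lem:alg}
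Let $d\ge2$ and $m\ge0$. Let $\Lambda$ be a linear functional on $\R[x_1,\dots,x_d]$ such that
\begin{enumerate}
\item[(a)] $\Lambda$ is invariant under permutations of $x_1,\dots,x_{d-1}$;
\item[(b)] $\Lambda(x_d^ig)=\Lambda(p_ig)/d$ for $1\le i\le d-1$ and $g\in\mathcal A$;
\item[(c)] $\Lambda(Q)=\Lambda(\overline Q)$ for every monomial $Q$ of degree $m$ divisible by $e_d=x_1\cdots x_d$.
\end{enumerate}
Then $\Lambda(Q)=\Lambda(\overline Q)$ for every homogeneous polynomial $Q$ of degree $m$.
\end{lemma}

\begin{proof}
By (a), we may assume that $Q$ is symmetric in $x_1,\dots,x_{d-1}$. It is then a polynomial in $x_d$ and the power sums $p_i-x_d^i$, $1\le i\le d-1$, of those variables. So $Q\in\mathcal A[x_d]$. The identity $\prod_{\ell=1}^d(x_d-x_\ell)=0$ gives
\[
x_d^d\equiv\sum_{i=1}^{d-1}(-1)^{i-1}e_i\,x_d^{d-i}\pmod{e_d}.
\]
Using this repeatedly, we can write
\[
Q=g_0+\sum_{i=1}^{d-1}x_d^ig_i+e_dQ',\qquad g_0,\dots,g_{d-1}\in\mathcal A,\quad Q'\in\R[x_1,\dots,x_d].
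\]
As $\mathcal A$ is graded, every term may be taken homogeneous of degree $m$. The functional $\Lambda$ takes the same value on each term as on its average. For $g_0$ this is trivial. For $x_d^ig_i$, whose average is $p_ig_i/d$, it is (b). For the last term it follows from (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
By Lemma \ref{lem:det}, it suffices to show that $X$ has symmetric moments. Fix $D\ge1$. We prove the following statement by downward induction on $q$:
\begin{quote}
$(\mathrm S_q)$\quad The expectation of any monomial of degree $D$ that involves at least $q$ distinct variables is unchanged by permutations of the indices.
\end{quote}
For $q=D+1$ there is nothing to prove. Assume $(\mathrm S_{q+1})$, where $1\le q\le D$, and let $\mm\in\N^q$ with $|\mm|=D$.

\begin{claim}\label{cl:const}
The function $M_\mm$ is constant.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:const}]
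Every increasing $q$-tuple can be reached from $(1,\dots,q)$ by repeatedly moving one index to a vacant place immediately to its right. So consider a monomial of degree $D$ in exactly $q$ variables that involves $X_n$ but not $X_{n+1}$. We must show that replacing $X_n$ by $X_{n+1}$ preserves its expectation.

By admissibility, $n\in J_k$ for some $k$. Put $d=n+1-k$, so that $1\le d-1\le r_k$. Write the monomial as $W\cdot Q(X_{k+1},\dots,X_{n+1})$, where $W$ collects the factors with indices outside $(k,n+1]$. Define
\[
\Lambda(F)=E\big(W\,F(X_{k+1},\dots,X_{n+1})\big),\qquad F\in\R[x_1,\dots,x_d].
\]
We check the hypotheses of Lemma \ref{lem:alg} with $m=\deg Q$. Condition (a) follows from Lemma \ref{lem:block}. For $g\in\mathcal A$, the variable $Wg(X_{k+1},\dots,X_{n+1})$ is $\T^{r_k}_{k,n+1}$-measurable by \eqref{eq:field}, so (b) follows from \eqref{eq:R} at the index $n+1$. Finally, $Q$ involves at most $d-1$ variables, so $W$ involves at least $q-d+1$. If $F$ is a monomial of degree $m$ divisible by $e_d$, then $WF$ has degree $D$ and involves at least $q+1$ variables. Hence (c) follows from $(\mathrm S_{q+1})$.

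By the lemma, $\Lambda$ takes the same value on all permutations of $Q$. In particular we may interchange $x_{d-1}$ and $x_d$, as required.
\end{proof}

\begin{claim}\label{cl:order}
The constant $M_\mm$ does not depend on the order of the entries of $\mm$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:order}]
Suppose first that infinitely many pairs $\{n,n+1\}$ lie in some $J_k$, and choose one with $n\ge q$. By Lemma \ref{lem:block}, transposing $n$ and $n+1$ preserves the law of $X$. Given $\ell<q$, evaluate $M_\mm$ at an increasing tuple with $n_\ell=n$ and $n_{\ell+1}=n+1$. This shows that $m_\ell$ and $m_{\ell+1}$ may be interchanged.

Otherwise, \eqref{eq:G} holds, and there is a $K\ge1$ such that no pair $\{n,n+1\}$ with $n\ge K$ lies in any $J_k$. For $n\ge K$, an interval $J_k$ containing $n+1$ must then have $k=n$, so $r_n\ge1$ by admissibility. Thus $(X_{K+1},X_{K+2},\dots)$ satisfies \eqref{eq:H} and \eqref{eq:G}, and it has symmetric moments by Lemma \ref{lem:sym}. By Claim \ref{cl:const}, we may evaluate $M_\mm$ at indices beyond $K$.
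\end{proof}

The two claims give $(\mathrm S_q)$. Hence $(\mathrm S_1)$ holds for every $D$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Necessity was noted in the introduction. For sufficiency, put $X_n=\varphi(\xi_n)$. By the Lusin--Souslin theorem, $\varphi$ is a Borel isomorphism onto its image. So $X$ has the properties $R_k(r_k)$, and it is enough to show that $X$ is exchangeable. If $N<\infty$, admissibility and Lemma \ref{lem:block} give invariance under all adjacent transpositions, and these generate $\Sym_N$. If $N=\infty$, Proposition \ref{prop:general} applies because $X$ is uniformly bounded.
\end{proof}

For part (ii) we perturb an iid uniform sequence in a way that the test functions cannot detect. The perturbation comes from a count of derivatives, of the kind Hilbert \cite{Hil} used in discussing his thirteenth problem.

\begin{lemma}\label{lem:jet}
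Let $d\ge1$ and let $U\subset\R^d$ be open and nonempty. Let $w_a:U\to\R$ and $\Pi_a:U\to\R^{d-1}$, $1\le a\le q$, be $C^\infty$ maps. Then there is a nonzero $h\in C_c^\infty(U)$ such that
\[
\int h(x)\,w_a(x)\,g(\Pi_a(x))\,dx=0
\]
for every $a$ and every bounded Borel function $g$.
\end{lemma}

\begin{proof}
Put $D=qd$, and consider the matrix with entries $\partial^\gamma(w_a\Pi_a^\beta)(x)$. Its rows are indexed by pairs $(a,\beta)$ and its columns by $\gamma$, where $\beta$ and $\gamma$ are multi-indices of order at most $D$ in $d-1$ and $d$ variables, respectively. It has more columns than rows, since
\[
\binom{D+d}{d}=(q+1)\binom{D+d-1}{d-1}.
\]
Near a point where its rank is maximal, the rank is constant. Cramer's rule therefore gives a smooth, nowhere vanishing kernel vector $(c_\gamma(x))_\gamma$ on some nonempty open $U'\subset U$.

The operator $L=\sum_\gamma c_\gamma\partial^\gamma$ annihilates $w_a\cdot(g\circ\Pi_a)$ on $U'$ whenever $g$ is a polynomial of degree at most $D$. It does so for every smooth $g$ as well. Indeed, the value at $x$ is unchanged when $g$ is replaced by its Taylor polynomial of degree $D$ at $\Pi_a(x)$.

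Since $L\ne0$, its formal adjoint satisfies $h:=L^*u\ne0$ for some $u\in C_c^\infty(U')$. Integration by parts gives the desired identity for smooth $g$. So the image of the signed measure $hw_a\,dx$ under $\Pi_a$ is zero, and the identity holds for bounded Borel $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We use Lemma \ref{lem:jet} as follows. Suppose we are given a subgroup $\Gamma\subset\Sym_d$ and finitely many smooth pairs $(w,\Pi)$ on $[0,1]^d$, where each $\Pi$ has at most $d-1$ components. Pad these maps with zeros, and add the pair $(1,0)$. Apply the lemma on $U=\{0<x_1<\dots<x_d<1\}$ to all pairs $(w\circ\pi,\Pi\circ\pi)$ with $\pi\in\Gamma$. Put $H=\sum_{\pi\in\Gamma}h\circ\pi$, scaled so that $|H|\le1$. Then $1+H$ is a continuous $\Gamma$-invariant probability density on $[0,1]^d$, and
\begin{equation}\label{eq:orth}
\int H\,w\,g(\Pi)\,dx=0
\end{equation}
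for each given pair and each bounded Borel $g$. Moreover, $H$ does not vanish identically on $U$, but it vanishes on $\pi U$ for $\pi\notin\Gamma$.

\smallskip
\emph{Infinite sequences.} Some index $j$ lies in no $J_k$, so $k+r_k\le j-1$ for all $k<j$. Take $d=j$, $\Gamma=\Sym_j$, and the pairs $(1,\Pi_k)$ for $0\le k<j$, where
\[
\Pi_k(x)=\Big(x_1,\dots,x_k,\ \Big(\sum_{\ell\in(k,j]}f(x_\ell)\Big)_{f\in V_k}\Big).
\]
Each $\Pi_k$ has at most $j-1$ components. Let $(\xi_1,\dots,\xi_j)$ have density $1+H$, and let $\xi_{j+1},\xi_{j+2},\dots$ be iid uniform and independent of it. The sequence is not exchangeable, because its first two blocks of length $j$ have different laws.

If $k\ge j$ or $n\le j$, then \eqref{eq:R} holds by invariance under permutations of $(k,n]$. Let $k<j<n$ and $f\in V_k$, and let $Z$ be bounded and $\T^{V_k}_{k,n}$-measurable. Then $(f(\xi_n)-\eta_{k,n}f)Z$ is a function of $\Pi_k(\xi_1,\dots,\xi_j)$ and $\xi_{j+1},\xi_{j+2},\dots$. By \eqref{eq:orth} and Fubini's theorem, its expectation is the same as for an iid uniform sequence, namely zero. This proves \eqref{eq:R}.

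\smallskip
\emph{Finite sequences.} Some pair $\{j,j+1\}\subset I$ lies in no $J_k$, so $k+r_k\le j$ for all $k<j$. Take $d=N$, and let $\Gamma$ consist of the permutations that preserve $\{1,\dots,j\}$. For $k<j<n\le N$ and $f\in V_k$, take the pair
\[
w(x)=f(x_n)-\frac1{n-k}\sum_{\ell\in(k,n]}f(x_\ell),\qquad
\Pi(x)=\Big((x_\ell)_{\ell\notin(k,n]},\ \Big(\sum_{\ell\in(k,n]}v(x_\ell)\Big)_{v\in V_k}\Big).
\]
Since $r_k<n-k$, the map $\Pi$ has at most $N-1$ components. Let $\xi$ have density $1+H$. For $k\ge j$ or $n\le j$, identity \eqref{eq:R} again holds by symmetry. For $k<j<n$ we have $\T^{V_k}_{k,n}\subset\sigma(\Pi(\xi))$, and
\[
E\big(w(\xi)g(\Pi(\xi))\big)=\int w\,g(\Pi)\,dx=0,
\]
by \eqref{eq:orth} and the symmetry of Lebesgue measure. So \eqref{eq:R} holds here too. The transposition of $j$ and $j+1$ is not in $\Gamma$, so it does not preserve the continuous density $1+H$. Hence $\xi$ is not exchangeable.
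\end{proof}

\begin{remark}
The conditioning on $\xi_1,\dots,\xi_k$ in $R_k(V)$ is essential. Let $V\subset C^\infty[0,1]$ be finite, and repeat the infinite construction with $V_0=V$, $j=|V|+1$ and the two maps $\Pi_0$ and $x\mapsto(x_2,\dots,x_j)$. The resulting non-exchangeable sequence has property $R_0(V)$, and $\xi_2,\xi_3,\dots$ are iid. So every shift of it has property $R_0(V)$. In particular, stationarity cannot be omitted from Theorem \ref{thm:stat}.
\end{remark}

\begin{remark}
Part (ii) concerns smooth test functions on an interval. Special state spaces may need less. For binary sequences, the single property $R_0(\{\varphi\})$ suffices, as shown in \cite{BS}.
\end{remark}

\section{Exchangeability, Harnesses and Martingales}\label{sec:context}

Several known criteria combine stationarity with a condition on random measures. Kallenberg \cite{Kal88} showed that an infinite stationary sequence is exchangeable if its predictive distributions form a measure-valued martingale. Lehrer and Shaiderman \cite{LS} used instead the invariance of the predictions under reordering of the past. Theorem \ref{thm:BS} was also first taken up, by Bladt \cite{Bladt}, under stationarity. These criteria constrain entire conditional distributions. Theorem \ref{thm:stat} constrains one conditional mean, in exchange for determinacy of the marginal law.

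Another way to simplify the test functions was proposed in \cite{BS}, where it was asked whether a sequence must be exchangeable if all its two-colorings are. Tripathi \cite{Tri} gave a negative answer. Thus testing all indicator functions, each in its own filtration, does not give exchangeability, whereas for infinite sequences one bounded injective function does once the averages are restarted.

Harnesses were introduced by Hammersley \cite{Ham} and studied further by Williams \cite{Wil}. In continuous time, an integrable process $(Y_t)_{t\ge0}$ is a harness if
\[
E\big(Y_t\mid Y_v,\ v\notin(s,u)\big)=\frac{u-t}{u-s}\,Y_s+\frac{t-s}{u-s}\,Y_u,\qquad 0\le s<t<u.
\]
Mansuy and Yor \cite{MY} describe this as a reverse-martingale property of the difference quotients, indexed by intervals, which is the viewpoint of our properties $R_k$. They also report Williams' characterization of Brownian motion with drift among continuous square-integrable harnesses. Every integrable L\'evy process is a harness, by work of Jacod and Protter \cite{JP}; see also \cite{MY}.

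Without continuity of paths, the closest converse results known to us assume in addition that conditional variances are quadratic. Weso{\l}owski \cite{Wes} characterized five types of L\'evy processes in this way. Bryc and Weso{\l}owski \cite{BW} obtained the larger family of $q$-Meixner harnesses, and noted that their increments are stationary only in the L\'evy case $q=1$. The idea of computing moments recursively from regression identities is central to that literature, and the second-order case of Lemma \ref{lem:poly} corresponds to the known form of the covariance of a harness \cite{BMW}. Theorem \ref{thm:harness} gives a converse that assumes neither continuity of paths nor any form of the conditional variances.

\begin{corollary}
Let $(Y_t)_{t\ge0}$ be a harness with $Y_0=0$ that is continuous in probability. Suppose that for each $h>0$ the law of $Y_{t+h}-Y_t$ is determinate and does not depend on $t$. Then the law of $Y$ is a mixture of laws of L\'evy processes.
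\end{corollary}

\begin{proof}
For each $h>0$, the sequence $X_n=Y_{nh}-Y_{(n-1)h}$ satisfies \eqref{eq:H} and \eqref{eq:G}, so it is exchangeable by Theorem \ref{thm:harness}(i). By B\"uhlmann's theorem \cite[Chapter 1]{Kal05}, a process on $[0,\infty)$ that starts at zero, is continuous in probability and has exchangeable increments on every such grid is a mixture of L\'evy processes.
\end{proof}

\appendix
\section{Two Non-Exchangeable Examples}\label{app}

\begin{example}[Increments of order $\sqrt n$]\label{ex:root}
This example is known. It is the $q$-Brownian motion with $q=-1$ of \cite{BKS,BW}, observed at integer times. We verify its properties directly.

Put $\rho_n=\sqrt{n/(n+1)}$. Let $(\sigma_n)_{n\ge0}$ be the Markov chain on $\{-1,1\}$ with $\sigma_0=1$ and
\[
P(\sigma_{n+1}=v\mid\sigma_n=u)=\tfrac12(1+\rho_nuv).
\]
Let $Y_n=\sqrt n\,\sigma_n$, and fix $n\ge1$. Given all the other states, with $\sigma_{n-1}=u$ and $\sigma_{n+1}=v$, the probability that $\sigma_n=w$ is proportional to $(1+\rho_{n-1}uw)(1+\rho_nwv)$. So the conditional mean of $Y_n$ is
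\[
\sqrt n\,\frac{\rho_{n-1}u+\rho_nv}{1+\rho_{n-1}\rho_nuv}
=\sqrt n\,\frac{\rho_{n-1}(1-\rho_n^2)u+\rho_n(1-\rho_{n-1}^2)v}{1-\rho_{n-1}^2\rho_n^2}
=\frac{\sqrt{n-1}\,u+\sqrt{n+1}\,v}{2}.
\]
Thus $X_n=Y_n-Y_{n-1}$ satisfies \eqref{eq:H} and $|X_n|\le2\sqrt n$. The sequence is not exchangeable, since $|X_1|=1$ while $|X_2|=\sqrt2\pm1$.
\end{example}

\begin{example}[A stationary sequence with nearly exponential tails]\label{ex:tail}
We use the classical infinite product found in Ingham \cite{Ing}. Let $a_j=a/(j\log^2(j+1))$, with $a$ chosen so that $\sum_{j\ge1}a_j=1/2$, and put
\[
\psi_0(x)=\prod_{j\ge1}\Big(\frac{\sin a_jx}{a_jx}\Big)^2.
\]
If $0<\beta<1$ and $|x|$ is large, then $a_j|x|\ge e$ for all $j\le|x|^\beta$, so $\psi_0(x)\le\exp(-2\lfloor|x|^\beta\rfloor)$. Hence $\psi_0$ can be normalized to a probability density $\psi$, and $\int\exp(|x|^\alpha)\psi(x)\,dx<\infty$ for all $0<\alpha<1$. Also, $\psi_0$ is the characteristic function of a sum of independent uniform variables, and this sum takes values in $[-1,1]$. By Fourier inversion, the characteristic function $\chi$ of $\psi$ vanishes outside $[-1,1]$.

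The functions $\psi_\pm(x)=\psi(x)(1\pm\cos3x)$ are therefore probability densities, with characteristic functions
\[
\chi_\pm(t)=\chi(t)\pm\tfrac12\big(\chi(t-3)+\chi(t+3)\big).
\]
We have $\chi_+=\chi_-$ on $\{|t|<2\}$ and $\chi_+=-\chi_-$ on $\{|t|>1\}$. So for independent $Z_+,Z_-$ with densities $\psi_+,\psi_-$,
\[
E\big((Z_+-Z_-)e^{it(Z_++Z_-)}\big)=-i\big(\chi_+'\chi_--\chi_+\chi_-'\big)(t)=0,\qquad t\in\R.
\]
That is, $E(Z_+-Z_-\mid Z_++Z_-)=0$.

Let $(\varepsilon_n)$ be an alternating sequence of signs whose first term is uniformly random. Given these signs, let the $X_n$ be independent with densities $\psi_{\varepsilon_n}$. Then $X$ is stationary with marginal density $\psi$, so \eqref{eq:G} holds. It satisfies \eqref{eq:H} conditionally on the signs, and hence unconditionally. In particular, its sample means form a reverse martingale. However, $\chi_\pm(3)=\pm\frac12$ gives
\[
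E(\cos3X_1\cos3X_2)=-\tfrac14,\qquad E(\cos3X_1\cos3X_3)=\tfrac14,
\]
so $X$ is not exchangeable.
\end{example}

\end{document}
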